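# Noise-Free Rates in Multivariate Nonparametric Regression with Singular Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be gained from the autocorrelation of the errors when a response in $\mathbb R^d$ is regressed on a covariate in a semi-metric space. If the errors are driven by fewer than $d$ shocks, the regression function can, up to an additive constant, be as easy to estimate as if there were no errors. Consider i.i.d. covariates with small ball probabilities of order $h^p$, Hölder smoothness $s$ (with $s\le1$ unless the covariates lie in a cube), and Gaussian VARMA errors that are independent of the covariates and have a spectral density of constant rank. We prove that each linear combination of the components of the regression function has one of two minimax rates: the classical $T^{-s/(2s+p)}$, or the rate $T^{-s/p}$ of noiseless observations. An algebraic criterion decides which. For almost every model with a moving average part, one missing shock gives the noiseless rate in all directions. This rate is attained by iterating a two-sided pre-whitening step, which needs neither Gaussianity nor the VARMA coefficients, provided that two tuning integers are large enough. When $s\le 1$ and the small ball probabilities factorize, even the exact sup-norm constant is that of noiseless data. The noiseless rate also extends to dependent covariates satisfying a minorization condition.

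*Keywords:* Autoregressive process, Functional data, Minimax rate, Pre-whitening, Singular spectral density

## 1. Introduction

Regression on curves and other abstract covariates is usually carried out by local averaging. Its accuracy results from a balance between a bias and a variance, and the variance is governed by the probabilities of small balls (Ferraty and Vieu, 2006; Masry, 2005). When these probabilities are of order $h^p$ and the regression function has smoothness $s$, the balance gives the rate $T^{-s/(2s+p)}$ of Stone (1982).

For data collected over time, the errors are often autocorrelated, and this can be used to lower the variance. Xiao et al. (2003) pre-whiten the response with a fitted autoregression. Su and Ullah (2006) and Linton and Mammen (2008) gain further by using all the filtered equations in which an observation appears, and Wang (2003) gives a related iterative method for clustered data. Dabo-Niang, Guillas and Ternynck (2016) bring pre-whitening to the model

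$$\mathbf Y_t=\mathbf m(X_t)+\mathbf u_t,\qquad t=1,\dots,T,\tag{1}$$

with a functional covariate, a response in $\mathbb R^d$ and vector autoregressive errors. They report gains of about 25% under strong autocorrelation, and observe that iterating their procedure makes it worse. The gains in these works concern constants. For a scalar response and a nondegenerate error covariance, Yang (2001) shows that the minimax rate is no better than for independent errors.

Here we show that a multivariate response allows a gain of another kind. The simplest case is a single disturbance that reaches two sensors one period apart:

$$Y_{t,1}=m_1(X_t)+e_t,\qquad Y_{t,2}=m_2(X_t)+e_{t-1},\tag{2}$$

with $e_t$ i.i.d. $\mathcal N(0,1)$. Each error vector is standard normal, and each equation alone is an ordinary regression with white noise. Pre-whitening from the past leaves the first equation unchanged. However,
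$$Y_{t,1}-Y_{t+1,2}=m_1(X_t)-m_2(X_{t+1})$$
holds exactly. These are $T-1$ equations in $2T$ unknown values, and they reveal none of the values. They nevertheless determine both functions, up to an additive constant, at the rate $T^{-s/p}$ known for noiseless observations at random points (Bauer et al., 2017; Krieg and Sonnleitner, 2024).

We characterize the directions of $\mathbb R^d$ in which this happens, for all Gaussian VARMA errors whose spectral density has constant rank. We also find the rate when the singularity is only approximate. Two difficulties arise. First, the exact relations are unknown, and may have to be learned with an error far below $T^{-1/2}$. Second, the noiseless rate allows only a bounded number of observations in a typical smoothing window, so no local law of large numbers applies. We overcome both by showing that the time shifts of the space of fitted values are nearly orthogonal to one another and to the errors. An iterated pre-whitening that uses leads as well as lags is then a contraction.

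Several ingredients come from earlier work. Singular error covariances give exact restrictions in linear models (Rao, 1971). Two-sided interpolation of stationary processes goes back to Kolmogorov; see Rozanov (1967). Processes with fewer shocks than components, which are the common parts of dynamic factor models, are studied by Anderson and Deistler (2008) and Cao et al. (2021). Our orthogonality lemma adapts the Kahn–Szemerédi argument for random regular graphs (Friedman et al., 1989; Feige and Ofek, 2005).

Section 2 gives the procedure, the assumptions and the theorems. Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Assumptions and main results

The covariates take values in a space $\mathcal C$ with a semi-metric $\rho$ satisfying the triangle inequality. Throughout, the sequence $(\mathbf u_t)$ is independent of the sequence $(X_t)$.

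We write $|\cdot|$ for the Euclidean norm and $\|B\|$ for the operator norm. For a sequence we put $\|g\|_T^2=T^{-1}\sum_{t\le T}|g_t|^2$, and a function is identified with its values at $X_1,\dots,X_T$. For a probability measure $\mu$ on $\mathcal C$, $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Losses up to an additive constant are denoted by
$$[g]_\mu=\inf_c\|g-c\|_\mu,\qquad [g]_\infty=\inf_c\sup_x|g(x)-c|.$$
Finally, $\bar{\mathbf u}=T^{-1}\sum_t\mathbf u_t$.

Fix an integer $\ell\ge1$ and let $\mathcal T=\{\ell+1,\dots,T-\ell\}$. Let $\mathcal F$ be a finite-dimensional space of real functions containing the constants. It may depend on the covariates, but not on their order. Let $S$ be least squares projection on $\mathcal F$, applied componentwise. The procedure is as follows.

1. Start from the working independence estimate $\widehat{\mathbf m}_0=S\mathbf Y$.
2. Given $\widehat{\mathbf m}_j$, set $\widehat{\mathbf u}_t=\mathbf Y_t-\widehat{\mathbf m}_j(X_t)$. Regress $\widehat{\mathbf u}_t$ by ordinary least squares, over $t\in\mathcal T$, on a constant and all coordinates of $\widehat{\mathbf u}_{t+k}$, $0<|k|\le\ell$. Call the residuals $\widehat{\mathbf e}_t$; they are unique even if the regressors are collinear. Put $\widehat{\mathbf e}_t=0$ for $t\notin\mathcal T$.
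3. Form the filtered response $\widehat{\underline{\mathbf Y}}_t=\widehat{\mathbf m}_j(X_t)+\widehat{\mathbf e}_t$, set $\widehat{\mathbf m}_{j+1}=S\widehat{\underline{\mathbf Y}}$, and return to Step 2.

This differs from the procedure of Dabo-Niang et al. (2016) by the leads and the intercept in Step 2, and by the use of a projection smoother.

The next definition expresses that a smoother averages over about $D$ observations. For an integer $D\ge1$ and $\kappa\ge1$, a subspace of $\mathbb R^n$ is *$(D,\kappa)$-flat* if $\{1,\dots,n\}$ can be split into at most $n/D$ groups $G_a$, each with at most $2D$ elements, such that every $f$ in the subspace satisfies

$$\sum_a\max_{i\in G_a}f_i^2\le\frac{\kappa}{D}\sum_{i=1}^nf_i^2.\tag{3}$$

We call $\mathcal F$ flat if its space of sample values is flat. For instance, a regressogram with at least $D$ observations in every cell is $(D,1)$-flat.

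We use the following hypotheses.

**H1** *(Covariates)*

(1) The $X_t$ are i.i.d. with law $\mu$.

(2) For some $\epsilon_0>0$ and all $t$, $\mathbb P(X_t\in\cdot\mid X_1,\dots,X_{t-1})\ge\epsilon_0\mu(\cdot)$.

**H2** *(Errors)* We have $\mathbf u_t=\chi_t+\tau\xi_t$, where $\tau=\tau_T\in[0,1]$, $\sup_t\mathbb E|\xi_t|^2<\infty$ and $\chi_t=\Psi(L)\mathbf e_t$. Here $L$ is the lag operator, and the $\mathbf e_t\in\mathbb R^r$, $1\le r\le d$, are i.i.d. with mean zero and identity covariance. The real rational $d\times r$ matrix $\Psi(z)$ has no pole in $|z|\le1$ and has rank $r$ on $|z|=1$.

**H3** *(Distribution and smoothness)* The function $\mathbf m$ belongs to the class $\mathcal H$ of one of the following settings.

(1) The space $\mathcal C$ is bounded and, for some $p>0$, the small ball probability $F_x(h)=\mu\{y:\rho(x,y)\le h\}$ satisfies $ch^p\le F_x(h)\le Ch^p$ for all $x\in\mathcal C$ and $0<h\le1$. For some $0<s\le1$, $\mathcal H$ consists of the functions with $|\mathbf m|\le\Lambda$ and $|\mathbf m(x)-\mathbf m(y)|\le\Lambda\rho(x,y)^s$.

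(2) $\mathcal C=[0,1]^p$, $\mu$ has a density bounded away from zero and infinity, and $\mathcal H$ is the Hölder ball of radius $\Lambda$ and any order $s>0$.

**H4** *(Gaussian errors)* The $\mathbf e_t$ are Gaussian. The process $\xi$ is centred, stationary, Gaussian and independent of $\chi$, with spectral density bounded below by a positive multiple of the identity.

**H5** *(Factorization)* H3(1) holds, and $F_x(h)/h^p\to f_1(x)$ uniformly in $x$ as $h\to0$, with $f_1$ continuous. We put $f_*=\inf f_1>0$.

**Remark 1.**

- *H1(2) is weaker than H1(1) and is used only in Theorem 4.*
- *With $\tau=0$, H2 describes VARMA errors with $r$ shocks. With $\tau>0$, it covers dynamic factor errors, and also stable autoregressions with the positive definite innovation covariance $\Sigma_0+\tau^2I$, where $\Sigma_0$ has rank $r$.*
- *H4 is needed only for lower bounds.*
- *H5 is a uniform version, with $\phi(h)=h^p$, of the hypothesis $F_x(h)\sim\phi(h)f_1(x)$ of Masry (2005). It is needed only for the exact constant.*

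The first theorem is a finite-sample inequality. It assumes nothing about the space $\mathcal C$, the function $\mathbf m$ or the law of the errors.

**Theorem 1.** *Let $X_1,\dots,X_T$ be exchangeable. There is a constant $C_0$, depending only on $d$ and $\ell$, such that the following holds with probability at least*
$$1-C_0D/T-\mathbb P\{\mathcal F\text{ is not }(D,\kappa)\text{-flat}\}.$$
*For every orthogonal projection $P$ of $\mathbb R^d$, all matrices $B_k=PB_kP$, $0<|k|\le\ell$, such that*
$$q:=C_0\kappa^2D^{-1/2}\Big(1+\sum_k\|B_k\|\Big)\le\frac12,$$
*and every $j\ge0$,*

$$\|P(\widehat{\mathbf m}_j-S\mathbf m-\bar{\mathbf u})\|_T\le2q\big\{\|P(\mathbf m-S\mathbf m)\|_T+\varepsilon(P,B)\big\}+q^{j+1}\|P\mathbf u\|_T,\tag{4}$$

*where $\varepsilon(P,B)^2=T^{-1}\sum_{t\in\mathcal T}|P\mathbf u_t-\sum_kB_k\mathbf u_{t+k}|^2$.*

Here $S\mathbf m$ is the fit that noiseless data would give. As $j$ grows, the size of the errors disappears from (4), and only their interpolation error $\varepsilon$ remains. If $\varepsilon=0$ with $P=I$ and $q\le 1/2$, and the components of $\mathbf m$ lie in $\mathcal F$, the fitted values converge exactly to $\mathbf m+\bar{\mathbf u}$.

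To identify the directions in which $\varepsilon$ can vanish, consider the exact relations of $\chi$:
$$\mathcal A_\ell=\Big\{(a_k)_{|k|\le\ell}:\ \sum_ka_k'\chi_{t+k}=0\text{ a.s.}\Big\},\qquad \mathcal E=\bigcup_{\ell\ge1}\{a_0:a\in\mathcal A_\ell\}.$$
This is an increasing union of subspaces of $\mathbb R^d$, so it is reached at some $\ell_0$. Let $P_{\mathcal E}$ be the orthogonal projection on $\mathcal E$. Proposition 1 below computes $\mathcal E$.

From now on, all $O_p$ bounds are uniform over $\mathbf m\in\mathcal H$. We call $R_T$ the *minimax rate in direction $v$* if some estimator $\widehat g$ satisfies $[\widehat g-v'\mathbf m]_\mu=O_p(R_T)$ and, for some $c>0$,
$$\liminf_T\ \inf_{\widehat g}\ \sup_{\mathbf m\in\mathcal H}\mathbb P\{[\widehat g-v'\mathbf m]_\mu\ge cR_T\}>0.$$
In this infimum the law of the errors may be known. Let $\mathcal F_D$ be the space of piecewise constants, or piecewise polynomials under H3(2), constructed in Lemma 3.

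**Theorem 2.** *Assume H1(1), H2 and H3, and fix $\ell\ge\ell_0$.*

*(a) There is a constant $D_0$, not depending on $T$ or $\tau$, such that for $D\ge D_0$, $D=o(T)$, $\mathcal F=\mathcal F_D$ and $j\ge(s/p)\log_2T$,*
$$\|P_{\mathcal E}(\widehat{\mathbf m}_j-\mathbf m-\bar{\mathbf u})\|_\mu=O_p\big\{(D/T)^{s/p}+\tau D^{-1/2}\big\},$$
$$\|\widehat{\mathbf m}_j-\mathbf m-\bar{\mathbf u}\|_\mu=O_p\big\{(D/T)^{s/p}+D^{-1/2}\big\}.$$

*(b) If H4 also holds, the minimax rate in the direction of a unit vector $v$ is*
$$R_T=\begin{cases}T^{-s/p}+(\tau^2/T)^{s/(2s+p)},&v\in\mathcal E,\\[2pt] T^{-s/(2s+p)},&v\notin\mathcal E,\end{cases}$$
*and the estimator in (a) attains it for a suitable $D$.*

In the directions of $\mathcal E$, the rate is therefore the same as if $\chi$ were absent. When $\tau=0$, a fixed $D$ is optimal whatever the smoothness.

For the uniform loss, the comparison with noiseless data is exact to first order. Put
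$$h_T=\Big(\frac{\log T}{f_*T}\Big)^{1/p}.$$

**Theorem 3.** *Assume H1(1), H5, and H2 with $\tau=0$. Let $v\in\mathcal E$ be a unit vector and let $0<\epsilon<1$. There is an estimator $\widehat g$, depending on the error law only through the choice of large enough constants $\ell$ and $D$, such that*
$$\sup_{\mathbf m\in\mathcal H}\mathbb P\{[\widehat g-v'\mathbf m]_\infty>(1+\epsilon)\Lambda h_T^s\}\to0.$$
*Conversely, for these errors and also when $\mathbf u\equiv0$,*
$$\inf_{\widehat g}\ \sup_{\mathbf m\in\mathcal H}\mathbb P\{[\widehat g-v'\mathbf m]_\infty>(1-\epsilon)\Lambda h_T^s\}\to1.$$

For dependent covariates we use another estimator. Given a candidate $\mathbf g\in\mathcal H$, form the matrix whose row $t\in\mathcal T$ lists the residuals $\mathbf Y_{t+k}-\mathbf g(X_{t+k})$, $|k|\le\ell$. Let $\check{\mathbf m}$ be any element of $\mathcal H$ that minimizes the rank of this matrix.

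**Theorem 4.** *Assume H1(2), H3, and H2 with $\tau=0$, and fix $\ell\ge\ell_0$. Then $[v'(\check{\mathbf m}-\mathbf m)]_\mu=O_p(T^{-s/p})$ for every $v\in\mathcal E$. If each $X_t$ has law $\mu$, this is the minimax rate in every nonzero direction of $\mathcal E$.*

**Remark 2.** *The additive constant has to be treated separately. In (2), a constant added to both $m_1$ and $m_2$ acts as a shift in the mean of the $e_t$, so it cannot be estimated faster than $T^{-1/2}$. When $\tau=0$ we have $\bar{\mathbf u}=O_p(T^{-1/2})$. Theorem 2(a) then gives the rate $T^{-s/p}$ for $P_{\mathcal E}\mathbf m$ itself whenever $2s\le p$.*

## 3. Examples

### 3.1. Autoregressive and moving average errors

Write $\Pi(z)=I-\sum_{k=1}^Q\Pi_kz^k$, and call $\Pi$ stable if it is invertible on $|z|\le1$.

**Proposition 1.** *(a) Under H2, $\mathcal E^\perp$ is the set of $w\in\mathbb R^d$ that lie in the range of $\Psi(z)$ for every $|z|=1$.*

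*(b) Let $\Pi(L)\chi_t=\Theta_0\mathbf e_t$, with $Q\ge1$, $\Pi$ stable and $\Theta_0$ of rank $r$. Put $\mathcal N=\ker\Theta_0'$. Then $\ell_0\le Q$ and*
$$\mathcal E=\mathcal N+\Pi_1'\mathcal N+\dots+\Pi_Q'\mathcal N.$$
*For Lebesgue-almost every stable $\Pi$, $\mathcal E=\mathbb R^d$ if and only if $r\le dQ/(Q+1)$.*

*(c) Let $\Pi(L)\chi_t=\Theta(L)\mathbf e_t$, where $\Theta$ is a $d\times r$ polynomial matrix of degree $Q'\ge1$ and $r<d$. For almost every $\Theta$ and stable $\Pi$, the conditions on $\Psi$ in H2 hold and $\mathcal E=\mathbb R^d$.*

Consider, for instance, a generic Gaussian VAR(1) with innovation covariance $\Sigma_0+\tau^2I$, where $\Sigma_0$ has rank at most $d/2$. Even with known coefficients, pre-whitening from the past leaves a noise of variance at least $v'\Sigma_0v$ in direction $v$. By Theorem 2, the attainable rate in every direction is that of a noise of variance $\tau^2$.

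### 3.2. A covariate of infinite dimension

H3(1) covers curves whose law has finite intrinsic dimension. For the whole Lipschitz class and a product design of infinite dimension, no gain in rate should be expected: the lower bound of Liu (2026) already holds without noise. For smaller classes, Theorem 1 still gives a polynomial gain.

Let the $X_t$ be i.i.d. Gaussian curves with known standardized principal component scores $z_1(x),z_2(x),\dots$. Let $\mathcal H$ consist of the linear maps $\mathbf m=\sum_k\theta_kz_k$ with $\sum_kk^{2s}|\theta_k|^2\le\Lambda^2$. With nondegenerate white noise, the usual prediction rate is $T^{-s/(2s+1)}$ (see Cai and Yuan, 2012).

**Corollary 1.** *In this setting, assume H2 with $\tau=0$ and fix $\ell\ge\ell_0$. Take $\mathcal F=\operatorname{span}\{1,z_1,\dots,z_{\lfloor T/D\rfloor}\}$, with $D$ a large enough constant, and $j\ge s\log_2T$. Then*
$$\|P_{\mathcal E}(\widehat{\mathbf m}_j-\mathbf m-\bar{\mathbf u})\|_\mu=O_p(T^{-s}).$$

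## 4. Conclusion

With a multivariate response, error autocorrelation can change the rate of convergence, even when every component of the error is white noise. For Gaussian VARMA errors of constant spectral rank, the subspace $\mathcal E$ separates the directions with the classical rate from those with the noiseless rate. Iteration drives the gain: in (4), each pass contracts the remaining contribution of the errors by the factor $q$. This does not contradict the simulations of Dabo-Niang et al. (2016), which concern a one-sided filter and nonsingular innovations.

Some questions remain open. The constants in Theorem 1 have not been optimized, and we have not studied the procedure numerically. The estimator of Theorem 4 comes with no efficient algorithm. The exact constant for the integrated loss is also unknown.

## 5. Appendix: Proofs of Theorems

The letters $c$ and $C$ denote positive constants that may change between occurrences. A vector is *centred* if its coordinates sum to zero. Two subspaces are *$\eta$-orthogonal* if $|\langle f,g\rangle|\le\eta|f||g|$ for all $f$ in one and $g$ in the other.

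We use the following Bernstein inequality (Bercu et al., 2015, Theorem 4.3). If $\pi$ is a uniform permutation of $M$ points, $|a_{ij}|\le\gamma$ and $Z=\sum_ia_{i\pi(i)}$, then for a universal $c$,

$$\mathbb P\{|Z-\mathbb EZ|>x\}\le4\exp\Big(-\frac{cx^2}{M^{-1}\sum_{i,j}a_{ij}^2+\gamma x}\Big).\tag{5}$$

**Lemma 1.** *Let $\mathcal V,\mathcal V'\subset\mathbb R^n$ each be the sum of a $(D,\kappa)$-flat space and a space of dimension at most $K$. Let $I,I'\subset\{1,\dots,n\}$ have the same size $M\ge n/4$, and let $\pi:I\to I'$ be a uniform random bijection. Put*
$$\mathcal B(f,g)=\sum_{i\in I}f_ig_{\pi(i)}-\frac1M\sum_{i\in I}f_i\sum_{j\in I'}g_j.$$
*With probability at least $1-CD/n$, we have $|\mathcal B(f,g)|\le C\kappa^2D^{-1/2}|f||g|$ for all $f\in\mathcal V$ and $g\in\mathcal V'$. The constant $C$ depends only on $K$.*

### 5.1. Proof of Lemma 1

We may assume that $n\ge16D$ and that the two summands of each space are orthogonal. By bilinearity and symmetry, it suffices to treat three cases. By (3), the orthogonal projection $R$ on a flat space has diagonal entries at most $\kappa/D$. In particular, its rank is at most $\kappa n/D$.

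*Two fixed unit vectors.* The variable $\mathcal B(f,g)$ has mean zero and variance at most $1/(M-1)$. Chebyshev's inequality gives the claim.

*A flat space and a fixed unit vector $g$.* Let $H$ be the $M\times M$ centring matrix, and put $A=HR_{II}H$ and $B=Hg_{I'}g_{I'}'H$. Then
$$\sup_{|f|=1}\mathcal B(f,g)^2=\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}.$$
Since $A_{ii}\le2\kappa/D+2/M$ and $\operatorname{tr}B\le1$, the diagonal terms sum to at most $C\kappa/D$.

Let $Z$ be the sum of the other terms. Define $a_2=\sum A_{ij}^2$, $a_3=\sum A_{ij}A_{ik}$ and $a_4=\sum A_{ij}A_{kl}$, all sums being over distinct indices, and define $b_2,b_3,b_4$ from $B$ in the same way. With $(M)_k$ the falling factorial,
$$\mathbb EZ^2=\frac{2a_2b_2}{(M)_2}+\frac{4a_3b_3}{(M)_3}+\frac{a_4b_4}{(M)_4}.$$
The rows of $A$ sum to zero, so $a_3=\sum_iA_{ii}^2-a_2$ and $a_4=(\operatorname{tr}A)^2-4a_3-2a_2$. Hence $|a_2|,|a_3|\le\operatorname{tr}A^2$ and $|a_4|\le(M+6)\operatorname{tr}A^2$, and likewise for $B$. It follows that
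$$\mathbb EZ^2\le CM^{-2}\operatorname{tr}A^2\operatorname{tr}B^2\le C\kappa/(nD).$$
Thus $|Z|\le\kappa/D$ with probability at least $1-CD/n$.

*Two flat spaces.* Adding empty groups, we may suppose that both partitions have $N=\lfloor n/D\rfloor$ groups. For unit vectors $f,g$, call a pair $(i,j)$ *light* if $|f_ig_j|\le\gamma:=\kappa/(N\sqrt D)$, and *heavy* otherwise.

By (5), the light part of $\sum_if_ig_{\pi(i)}$ is within $C_1\kappa^2D^{-1/2}$ of its mean, except with probability $4\exp(-cC_1\kappa N)$. Each unit sphere has a $1/4$-net with at most $9^{2\kappa N}$ points. For large $C_1$, the bound therefore holds for all pairs of net points, except with probability $4e^{-N}$. The mean of the heavy part is at most $1/(M\gamma)\le4D^{-1/2}$ in absolute value. The norm of $\mathcal B$ is at most twice its maximum over the nets, so it remains to bound the heavy part itself.

For nonempty sets $A,B$ of groups, let $w(A,B)$ count the indices that $\pi$ sends from $A$ to $B$. This variable is hypergeometric, with mean at most $\nu=16D|A||B|/N$. Put $\lambda=w/\nu$ and $\sigma=\max(|A|,|B|)$. For $x\ge8\nu$, the Chernoff bound (Hoeffding, 1963) gives $\mathbb P(w\ge x)\le\exp\{-\tfrac12x\log(x/\nu)\}$. There are at most $(eN/\sigma)^{2\sigma}$ pairs $(A,B)$ with a given $\sigma$. Hence, except with probability $\sum_\sigma(eN/\sigma)^{-4\sigma}\le1/N$, every pair satisfies

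$$\lambda\le8\qquad\text{or}\qquad w\log\lambda\le12\sigma\log(eN/\sigma).\tag{6}$$

Assume (6). Put $x_a=(D/\kappa)^{1/2}\max_{i\in G_a}|f_i|$, and define $y_b$ from $g$ in the same way. Then $|x|,|y|\le1$, and a heavy pair has $x_ay_b>\sqrt D/N$. For $i,j\in\mathbb Z$ let
$$A_i=\{a:2^{i-1}<x_a\sqrt N\le2^i\},\qquad\alpha_i=4^i|A_i|/N,$$
and define $B_j,\beta_j$ from $y$. Then $\sum\alpha_i\le4$ and $\sum\beta_j\le4$. The heavy part is at most $(\kappa/D)\sum t_{ij}$ in absolute value. Here the sum is over nonempty $A_i,B_j$ with $2^{i+j}>\sqrt D$, and, with $\lambda=\lambda(A_i,B_j)$,
$$t_{ij}=w(A_i,B_j)2^{i+j}/N=16D\lambda\alpha_i\beta_j2^{-i-j}.$$

We show that $\sum t_{ij}\le C\sqrt D$. By symmetry, consider only $|A_i|\le|B_j|$. Assign each pair to the first of the following cases that applies.

1. $\lambda\le8\cdot2^{i+j}/\sqrt D$. Then $t_{ij}\le128\sqrt D\alpha_i\beta_j$.
2. $2^{i-j}\ge\sqrt D$. Since $w\le2D|A_i|$, we have $t_{ij}\le2D\alpha_i2^{j-i}$. The sum over $j$ is at most $4\sqrt D\alpha_i$.

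In the remaining cases $\lambda>8$, $2^{i+j}<\lambda\sqrt D$ and $2^{i-j}<\sqrt D$, and (6) gives
$$t_{ij}\log\lambda\le12\beta_j2^{i-j}\log(e4^j/\beta_j).$$

3. $\lambda^4\ge e4^j/\beta_j$. Then $t_{ij}\le48\beta_j2^{i-j}$. The sum over $i$ is at most $96\sqrt D\beta_j$.
4. $\beta_j\ge4^{-j}$. Then $j\ge0$, because $\beta_j\le4^j$. Also $\lambda\le2^{j+1}$, so $2^i<2\sqrt D$. Since $t_{ij}\le C\beta_j2^i$, the sum over $i$ is at most $C\sqrt D\beta_j$.
5. Otherwise $\lambda^4<e/\beta_j^2$, so $\lambda\beta_j\le3$ and $t_{ij}\le48D\alpha_i2^{-i-j}$. The sum over $j$ is at most $96\sqrt D\alpha_i$.

Each case contributes at most $C\sqrt D$, which proves the lemma. ∎

### 5.2. Proof of Theorem 1

Let $U$ be the cyclic shift of $\mathbb R^T$, so that $(Uf)_t=f_{t+1}$. Let $\mathcal V$ consist of the centred vectors in the span of $\mathcal F$ and $m_1,\dots,m_d$, evaluated at the sample. Let $\mathcal U$ be spanned by the centred versions of the vectors $U^k(v'\mathbf u)$, for $|k|\le\ell$ and $v\in\mathbb R^d$, and of the indicators of the $2\ell$ times outside $\mathcal T$.

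**Lemma 2.** *Outside an event of probability at most $CD/T$, if $\mathcal F$ is $(D,\kappa)$-flat, then the spaces $\mathcal U$ and $U^k\mathcal V$, $|k|\le\ell$, are pairwise $\eta$-orthogonal, with $\eta=C\kappa^2D^{-1/2}$ and $C=C(d,\ell)$.*

*Proof.* We may assume that $T/D$ is larger than any given constant. Reordering the covariates by an independent uniform permutation $\varsigma$ does not change the law of the data. Condition on the errors and on the covariates before reordering. This fixes $\mathcal F$, and we may suppose that it is flat.

For $1\le k\le2\ell$, the cycles of $t\mapsto t+k$ modulo $T$ have length at least $T/(2\ell)$. Colour each cycle periodically with three colours, changing the last colour if necessary. This splits the times into three sets $J$, each with $|J|\ge T/4$ and $J\cap(J+k)=\emptyset$.

First apply Lemma 1 to $\varsigma$, with $I=I'=\{1,\dots,T\}$. One space is the span of $\mathcal F$ and the $m_i$. The other, of bounded dimension, is spanned by the spaces $U^{-k}\mathcal U$ and the indicators of all the sets $J$. This shows that $\mathcal U$ is $\eta$-orthogonal to each $U^k\mathcal V$, and that
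$$\Big|\sum_{t\in J}f_t\Big|\le\eta\sqrt T|f|,\qquad f\in\mathcal V.$$

Next fix $k$ and $J$. Given the disjoint sets $I=\varsigma(J)$ and $I'=\varsigma(J+k)$, the map $\varsigma(t)\mapsto\varsigma(t+k)$ is a uniform bijection from $I$ to $I'$. Lemma 1 and the last display give
$$\Big|\sum_{t\in J}f_tg_{t+k}\Big|\le5\eta|f||g|,\qquad f,g\in\mathcal V.$$
Summing over the three sets $J$ and enlarging $C$ completes the proof. ∎

We work on the event of Lemma 2. If $C_0$ is large, $q\le1/2$ implies $(2\ell+1)\eta\le1/2$. Expanding the square then gives, for $w\in\mathcal U$ and $f_k\in\mathcal V$,

$$\|w\|_T^2+\sum_{|k|\le\ell}\|f_k\|_T^2\le2\Big\|w+\sum_{|k|\le\ell}U^kf_k\Big\|_T^2.\tag{7}$$

If $x$ belongs to $\mathcal U$, or to $U^k\mathcal V$ with $0<|k|\le\ell$, then $Sx\in\mathcal V$ and $|Sx|^2=\langle Sx,x\rangle$. Hence

$$\|Sx\|_T\le\eta\|x\|_T.\tag{8}$$

Put $\delta_j=\mathbf m+\bar{\mathbf u}-\widehat{\mathbf m}_j$. The residuals $\widehat{\mathbf e}$ are centred and $S$ preserves means, so every $\widehat{\mathbf m}_j$ has the same sample mean as $\mathbf Y$. The components of $\delta_j$ therefore lie in $\mathcal V$. Moreover,
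$$\widehat{\mathbf u}=\mathbf u-\bar{\mathbf u}+\delta_j,\qquad\delta_{j+1}=\delta_j-S\widehat{\mathbf e}.$$

For each $v\in\mathbb R^d$, Step 2 provides vectors $b_k\in\mathbb R^d$ and $w\in\mathcal U$ such that

$$v'\widehat{\mathbf e}=v'\delta_j+\sum_{k\ne0}U^k(b_k'\delta_j)+w.\tag{9}$$

The vector $w$ collects the filtered errors, the intercept and the correction at the times outside $\mathcal T$. It is centred because all the other terms are. From (9),
$$v'S\delta_{j+1}=-S\Big\{w+\sum_{k\ne0}U^k(b_k'\delta_j)\Big\}.$$
By (8), the Cauchy–Schwarz inequality and (7), the norm of this vector is at most $\eta\sqrt{4\ell+2}\,\|v'\widehat{\mathbf e}\|_T$. Summing squares over an orthonormal basis of the range of $P$ gives
$$\|PS\delta_{j+1}\|_T\le\eta\sqrt{4\ell+2}\,\|P\widehat{\mathbf e}\|_T.$$

Least squares does at least as well as the coefficients $B_k$, taken with the intercept that cancels $\bar{\mathbf u}$. Since $B_k=B_kP$,
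$$\|P\widehat{\mathbf e}\|_T\le\varepsilon(P,B)+\Big(1+\sum_k\|B_k\|\Big)\|P\delta_j\|_T.$$
Finally, $\delta_j=S\delta_j+(\mathbf m-S\mathbf m)$. Writing $x_j=\|PS\delta_j\|_T$, which is the left side of (4), we obtain
$$x_{j+1}\le q\{x_j+\|P(\mathbf m-S\mathbf m)\|_T+\varepsilon(P,B)\}.$$
By (8), $x_0=\|PS(\mathbf u-\bar{\mathbf u})\|_T\le q\|P\mathbf u\|_T$. Iterating the recursion proves (4). ∎

### 5.3. Proof of Proposition 1

(a) Up to a shift in time, the exact relations are the real polynomial vectors $a(z)$ with $a(z)'\Psi(z)\equiv0$. By stationarity, every coefficient of a relation belongs to $\mathcal E$. Thus $w\perp\mathcal E$ if and only if $a(z)'w\equiv0$ for all such $a$. This holds if $w$ is in the range of $\Psi(z)$ on the unit circle.

Conversely, let $w\perp\mathcal E$. Clearing denominators, $w$ is annihilated by the whole left kernel of $\Psi$ over the field $\mathbb R(z)$. Hence

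$$w=\Psi(z)\gamma(z)\tag{10}$$

for a rational vector $\gamma$. Since $\Psi$ has full column rank on the unit circle, $\gamma$ has no pole there.

(b) Each $c\in\mathcal N$ gives the relation $c'\Pi(L)\chi_t=0$, whose coefficients are $c$ and $-\Pi_k'c$. Shifts and sums of these relations show that the stated space is contained in $\{a_0:a\in\mathcal A_Q\}$.

Conversely, if $a(z)'\Pi(z)^{-1}\Theta_0\equiv0$, then $a(z)\in\Pi(z)'\mathcal N$ for all small real $z$. So the coefficients of $a$ lie in the stated space. For almost every $\Pi$, this space has dimension $\min\{d,(Q+1)(d-r)\}$.

(c) Consider the minors of $\Theta$ formed by rows $1,\dots,r$ and by rows $2,\dots,r+1$, as binary forms of degree $rQ'$. They have no common projective zero when $\Theta_{ii}=1$, $\Theta_{i+1,i}=z^{Q'}$ and the other entries vanish. Their resultant is therefore nonzero for almost every $\Theta$. For such a $\Theta$, the matrix $\Theta(z)$ has rank $r$ for all complex $z$, and so does its leading coefficient.

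By (10), $w\perp\mathcal E$ implies $\Pi w=\Theta\gamma$. The rank properties force $\gamma$ to be a polynomial of degree at most $Q$. On such polynomials, the linear map $(w,\gamma)\mapsto\Pi w-\Theta\gamma$ is injective when $\Pi=I$, because $\Theta\gamma$ has positive degree unless $\gamma=0$. Some maximal minor of this map is thus a nonzero polynomial in the coefficients of $\Pi$. The map is therefore injective for almost every $\Pi$, and then $w=0$. ∎

### 5.4. Proof of Theorem 2

Let $\mathcal H_1$ be the class $\mathcal H$ for $d=1$.

**Lemma 3.** *Assume H1(1) and H3, and let $D=o(T)$. There are a space $\mathcal F_D$ containing the constants and not depending on the order of the covariates, a constant $\kappa$, and a variable $Z=O_p\{(D/T)^{s/p}\}$ such that, with probability tending to one:*

*(i) $\mathcal F_D$ is $(D,\kappa)$-flat;*

*(ii) $\|f\|_\mu\le C\|f\|_T$ for all $f\in\mathcal F_D$;*

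*(iii) for every $g\in\mathcal H_1$, some $g^*\in\mathcal F_D$ satisfies $\|g-g^*\|_\mu+\|g-g^*\|_T\le Z$.*

*Proof.* There are nested finite partitions of $\mathcal C$, starting from $\{\mathcal C\}$, whose cells of level $i$ have diameter at most $C2^{-i}$ and contain a ball of radius $c2^{-i}$. Under H3(2), take dyadic cubes. Under H3(1), take the dyadic cubes of a doubling space (Christ, 1990; Hytönen and Kairema, 2012), repeating levels to obtain the base 2. A cell of level $i$ has mass of order $2^{-ip}$ and a bounded number of children.

On a cell $A$, the *local functions* are the constants under H3(1), and the polynomials of degree less than $s$ under H3(2). Call a cell $A$ of level $i$ *good* if it contains at most $C_1T2^{-ip}$ observations and
$$T^{-1}\sum_{X_t\in A}f(X_t)^2\ge c_12^{-ip}\sup_Af^2$$
for all local $f$. Take $c_1$ small and $C_1$ large. Bernstein's inequality, applied to the entries of the local Gram matrix, shows that $A$ fails to be good with probability at most $C\exp(-cT2^{-ip})$.

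Let $i_*$ be the largest $i$ with $c_1T2^{-ip}\ge D$. Starting from $\mathcal C$, split a cell of level less than $i_*$ whenever all its children are good. Let $\mathcal F_D$ consist of the functions that are local on each final cell. The cell $\mathcal C$ is good with probability tending to one, and then all final cells are good.

A final cell $A$ contains $n_A\ge D$ observations, and local functions satisfy
$$\sup_Af^2\le\frac{C_1}{c_1n_A}\sum_{X_t\in A}f(X_t)^2.$$
Dividing these observations into $\lfloor n_A/D\rfloor$ nearly equal groups proves (i). Property (ii) follows from $\mu(A)\le C2^{-ip}$.

On a cell of level $i$, every $g\in\mathcal H_1$ is within $C2^{-is}$ of a local function. Hence (iii) holds with $Z^2=C\sum_A2^{-i(A)(p+2s)}$, the sum being over final cells. A final cell of level less than $i_*$ has a child that is not good. Therefore
$$\mathbb EZ^2\le C2^{-2i_*s}+C\sum_{i<i_*}2^{-2is}e^{-cT2^{-ip}}\le C(D/T)^{2s/p}.\qquad∎$$

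*Upper bounds.* Choose a relation in $\mathcal A_\ell$ for each vector of an orthonormal basis of $\mathcal E$. All their coefficients lie in $\mathcal E$. We thus obtain fixed matrices $B_k=P_{\mathcal E}B_kP_{\mathcal E}$ with $P_{\mathcal E}\chi_t=\sum_{k\ne0}B_k\chi_{t+k}$, and so $\varepsilon(P_{\mathcal E},B)=O_p(\tau)$.

Choose $D_0$ so that $q\le1/2$ for $D\ge D_0$. Let $\mathbf m^*$ be the componentwise approximation from Lemma 3. Both $\|\mathbf m-S\mathbf m\|_T$ and $\|S\mathbf m-\mathbf m^*\|_T$ are at most $CZ$. Theorem 1 gives
$$\|P_{\mathcal E}(\widehat{\mathbf m}_j-\bar{\mathbf u}-\mathbf m^*)\|_T=O_p\{(D/T)^{s/p}+\tau D^{-1/2}+2^{-j}\}.$$
Properties (ii) and (iii) turn this into the first bound of (a). The second follows in the same way, with $P=I$ and $B_k=0$.

The upper bounds in (b) follow by taking $D$ of order $\max\{D_0,(\tau^2T^{2s/p})^{p/(2s+p)}\}$, with $\tau$ replaced by 1 when $v\notin\mathcal E$.

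*Lower bounds.* If $v\in\mathcal E$, put $w=v$ and $\sigma=c\tau$. If $v\notin\mathcal E$, choose a unit vector $w\in\mathcal E^\perp$ with $v'w\ne0$, and put $\sigma=c$. In the second case, (10) gives $ww'\preceq C\Psi(z)\Psi(z)^*$ on the unit circle.

In both cases, for small $c$, the spectral density of $\mathbf u$ dominates that of $\sigma w\zeta_t$, where the $\zeta_t$ are i.i.d. $\mathcal N(0,1)$. Under H4, $\mathbf u$ is thus distributed as $\sigma w\zeta$ plus an independent process. For $\mathbf m=gw$, the data can be simulated from $(X_t,\,g(X_t)+\sigma\zeta_t)_{t\le T}$. It suffices to bound the risk of estimating $g$ in this scalar model.

We use Assouad's argument (see Tsybakov, 2009). For small $h$ there are $M\asymp h^{-p}$ functions $\psi_i$ with $\|\psi_i\|_\mu^2\asymp h^{2s+p}$, such that all sums $g_\omega=\sum_i\omega_i\psi_i$, $\omega_i=\pm1$, belong to $\mathcal H_1$. Their supports are disjoint, have mass at most $Ch^p$ each, and have total mass at most $1/2$. Under H3(2), take rescaled smooth bumps. Under H3(1), take

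$$\psi_i(x)=\Lambda\{h^s-\rho(x,x_i)^s\}_+,\tag{11}$$

with centres more than $(2+2^{1/s})h$ apart.

Changing one sign changes the law of the data in total variation by at most $CTh^p$, which bounds the probability that some covariate falls in the support of $\psi_i$. If $\sigma>0$, Pinsker's inequality also bounds this distance by $C(Th^{2s+p}/\sigma^2)^{1/2}$. The distance is therefore at most $1/2$ for
$$h=c\max\{T^{-1/p},(\sigma^2/T)^{1/(2s+p)}\}.$$
Under uniform random signs, any estimator of $\omega$ then gets at least $M/4$ signs wrong on average. It gets at least $M/8$ wrong with probability at least $1/7$.

Given $\widehat g$, subtract its $\mu$-average over the set where all $\psi_i$ vanish. The result $\widetilde g$ satisfies $\|\widetilde g-g_\omega\|_\mu\le3[\widehat g-g_\omega]_\mu$. Estimate $\omega_i$ by the sign of $\int\widetilde g\psi_i\,d\mu$. Each wrong sign contributes at least $\|\psi_i\|_\mu^2$ to the squared error. Hence $[\widehat g-g_\omega]_\mu\ge ch^s$ with probability at least $1/7$. ∎

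### 5.5. Proof of Theorem 3

Let $\Gamma$ be the covariance matrix of $(\chi_{t+k})_{|k|\le\ell}$, so that $\ker\Gamma=\mathcal A_\ell$. The empirical covariance and second moment matrices $\widehat\Gamma$ used below vanish on $\ker\Gamma$, and converge to $\Gamma$ by the ergodic theorem. Hence, with probability tending to one,

$$\tfrac12\Gamma\preceq\widehat\Gamma\preceq2\Gamma.\tag{12}$$

*A pilot estimate.* Put $T_1=\lfloor T/\sqrt{\log T}\rfloor$ and $\lambda=T_1^{-2s/p}$. Run the procedure for $T_1$ iterations on the first $T_1$ observations, with $\mathcal F_D$ and a fixed $D\ge D_0$. Call the result $\widehat{\mathbf m}$, its residuals $\widehat{\mathbf u}$, and its centred error $\delta$, as in Section 5.2. Then $\|P_{\mathcal E}\delta\|_{T_1}^2=O_p(\lambda)$.

Choose $a=(a_k)_{|k|\le\ell}$ with $a_0=v$, and a constant $b$, to minimize
$$\frac1{T_1}\sum_{t=\ell+1}^{T_1-\ell}\Big(\sum_ka_k'\widehat{\mathbf u}_{t+k}-b\Big)^2+\lambda|a|^2.$$
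Comparison with an exact relation shows that the minimum is $O_p(\lambda)$. In particular, $|a|=O_p(1)$.

The residual vector of this fit has the form (9). So (7) gives $\|a_k'\delta\|_{T_1}^2=O_p(\lambda)$ for each $k$. The triangle inequality and (12) then give $a'\Gamma a=O_p(\lambda)$, and Lemma 3(ii)–(iii) gives $[a_k'(\mathbf m-\widehat{\mathbf m})]_\mu^2=O_p(\lambda)$.

*Cleaning the other observations.* For $T_1+\ell<t\le T-\ell$, define
$$\widetilde Y_t=v'\mathbf Y_t+\sum_{k\ne0}a_k'\{\mathbf Y_{t+k}-\widehat{\mathbf m}(X_{t+k})\}.$$
Then
$$\widetilde Y_t=v'\mathbf m(X_t)+b_0+w_t+\sum_{k\ne0}g_k(X_{t+k}),$$
where $w_t=\sum_ka_k'\chi_{t+k}$, the function $g_k$ is $a_k'(\mathbf m-\widehat{\mathbf m})$ minus its $\mu$-mean, and $b_0$ does not depend on $t$.

Put $\vartheta=(\log T)^{-s/(4p)}$, so that $\lambda\asymp\vartheta^4h_T^{2s}$. By (12), with probability tending to one,
$$T^{-1}\sum_tw_t^2+\sum_{k\ne0}\|g_k\|_\mu^2\le\vartheta^3h_T^{2s}.$$
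Condition on the errors and the pilot sample, and suppose that this bound holds. Call $t$ *spoiled* if $|w_t|$, or some $|g_k(X_{t+k})|$ with $k\ne0$, exceeds $\vartheta h_T^s$. This event is independent of $X_t$. By Markov's inequality, the expected number of spoiled times is at most $C\vartheta T$.

*Local medians.* Fix a small $\epsilon'>0$ and take an $\epsilon'h_T$-net of $\mathcal C$ with at most $T$ points, which exists for large $T$. Around each net point, consider the ball of radius $(1+\epsilon')h_T$. By H5, the expected number of cleaned observations in this ball lies between $(1+\gamma)\log T$ and $C\log T$, for some $\gamma>0$. For small $c_2>0$, the Chernoff bound shows that the ball contains at least $c_2\log T$ of them, except with probability $T^{-1-\gamma/2}$.

The expected number of spoiled observations in the ball is at most $C\vartheta\log T$. The corresponding indicators are independent within each residue class of $t$ modulo $2\ell+1$. The probability that their sum reaches $\frac12c_2\log T$ is therefore at most $(2\ell+1)(C\vartheta)^{c\log T}=o(1/T)$.

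With probability tending to one, every ball thus contains a majority of unspoiled observations. Let $\widehat g(x)$ be the median of the $\widetilde Y_t$ in the ball of a net point nearest to $x$. Then
$$\sup_x|\widehat g(x)-v'\mathbf m(x)-b_0|\le\Lambda(1+2\epsilon')^sh_T^s+(2\ell+1)\vartheta h_T^s.$$
This proves the upper bound.

*Lower bound.* We use the usual empty ball argument for random coverings (see Janson, 1986). Take $h=(1-\epsilon')h_T$ with $(1-\epsilon')^s>1-\epsilon$. By continuity, there is a fixed ball on which $(1-\epsilon')^pf_1\le(1-2\gamma)f_*$, for some $\gamma>0$. It contains at least $cT/\log T$ centres separated as in (11).

For large $T$, the ball of radius $h$ around each centre contains no covariate with probability at least $\frac12T^{-1+\gamma}$. These events are negatively correlated. By Chebyshev's inequality, the number $M_0$ of empty balls tends to infinity in probability.

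Let $\mathbf m=v\sum_i\omega_i\psi_i$, with uniform random signs. Given the data, the signs on the empty balls remain independent and uniform. Order their centres by the value of $\widehat g$. With conditional probability at least $1-2^{1-\lfloor M_0/2\rfloor}$, a negative sign occurs in the upper half and a positive sign in the lower half. The values of $\widehat g-v'\mathbf m$ at these two centres differ by at least $2\Lambda h^s$. Hence $[\widehat g-v'\mathbf m]_\infty\ge\Lambda h^s$. ∎

### 5.6. Proof of Theorem 4

We use the splitting construction of Nummelin (1978). Under H1(2), the covariates can be realized so that $X_t=X_t^*$ whenever $\iota_t=1$. Here the $X_t^*$ are i.i.d. with law $\mu$, the $\iota_t$ are i.i.d. Bernoulli$(\epsilon_0)$, and these two sequences and the errors are independent.

Cut time into blocks of length $2\ell+1$. Let $t_1,\dots,t_n$ be the centres of the blocks on which $\iota\equiv1$. With probability tending to one, $n\ge cT$. These blocks are used only in the proof.

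Given $\iota$ and the errors, the samples $(X_{t_i+k})_{i\le n}$, $|k|\le\ell$, are independent and i.i.d. Apply Lemma 3 to each of them, with a large fixed $D$. This gives spaces $\mathcal F^{(k)}$ and a common approximation bound $Z=O_p(T^{-s/p})$.

Each sample can be permuted independently without changing the joint law. Lemma 1 therefore shows that, with probability tending to one, the following $2\ell+2$ subspaces of $\mathbb R^n$ are pairwise $1/(4\ell+2)$-orthogonal: the centred sample values of each $\mathcal F^{(k)}$, and the span of the centred coordinates of $(\chi_{t_i+k})_{i\le n}$, $|k|\le\ell$. The analogue of (7) follows. The ergodic theorem also gives (12) for the empirical covariance over these blocks.

Let $\check{\mathcal A}$ be the kernel of the residual matrix of $\check{\mathbf m}$, and put $\mathbf g=\mathbf m-\check{\mathbf m}$. For a unit vector $a\in\check{\mathcal A}$,
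$$\sum_ka_k'\chi_{t_i+k}+\sum_ka_k'\mathbf g(X_{t_i+k})=0,\qquad i\le n.$$
Each $a_k'\mathbf g/2$ belongs to $\mathcal H_1$. Replace it by its approximation in $\mathcal F^{(k)}$, centre the equation, and apply the analogue of (7). By (12) and Lemma 3(ii)–(iii), simultaneously for all such $a$,

$$\operatorname{dist}(a,\mathcal A_\ell)\le CZ,\qquad[a_0'\mathbf g]_\mu\le CZ.\tag{13}$$

The residual matrix of the true $\mathbf m$ vanishes on $\mathcal A_\ell$, so $\dim\check{\mathcal A}\ge\dim\mathcal A_\ell$. When $CZ\le1/2$, the orthogonal projection from $\check{\mathcal A}$ to $\mathcal A_\ell$ is injective by (13). It is therefore onto.

Fix $a^\circ\in\mathcal A_\ell$ with $a_0^\circ=v$. Its preimage $a$ satisfies $|a|\le C$ and $|a-a^\circ|\le CZ$. Since $|\mathbf g|\le2\Lambda$,
$$[v'\mathbf g]_\mu\le[a_0'\mathbf g]_\mu+2\Lambda|a_0-v|\le CZ.$$

For the lower bound, the total variation estimate $CTh^p$ of Section 5.4 uses only the marginal laws of the covariates, and holds for any errors. The argument there, with $h=cT^{-1/p}$, applies unchanged. ∎

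### 5.7. Proof of Corollary 1

Let $N=\lfloor T/D\rfloor$ and let $G=(z_k(X_t))$ be the $T\times N$ matrix of scores, which is standard Gaussian. Split the times into $N$ groups of size at most $2D$, and let $|f|_*^2$ be the left side of (3).

We have $|f|_*\le|f|$, and $\mathbb E|\zeta|_*\le C\sqrt{N\log D}$ for a standard Gaussian vector $\zeta$. Chevet's inequality gives $\mathbb E\sup_{|\theta|=1}|G\theta|_*\le\mathbb E|\zeta|_*+\sqrt N$. By Gaussian concentration and the standard bound on the smallest singular value (see Vershynin, 2018), with probability tending to one,
$$|G\theta|_*\le C\sqrt{N\log D}\,|\theta|,\qquad|G\theta|\ge(\sqrt T-2\sqrt N)|\theta|\quad\text{for all }\theta,$$
and $|G'\mathbf 1|\le2\sqrt{TN}$.

For large $D$, these bounds show that $\mathcal F$ is $(D,C\log D)$-flat and that $\|f\|_\mu\le2\|f\|_T$ on $\mathcal F$. Since $(\log D)^2/\sqrt D\to0$, a fixed $D$ gives $q\le1/2$ for the matrices $B_k$ of Section 5.4.

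The truncation $\mathbf m^*=\sum_{k\le N}\theta_kz_k$ satisfies
$$\mathbb E\|\mathbf m-\mathbf m^*\|_T^2=\|\mathbf m-\mathbf m^*\|_\mu^2\le\Lambda^2N^{-2s}.$$
The conclusion follows from Theorem 1, as in the upper bound of Section 5.4. ∎
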